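# A Short Proof That Agents Can Learn Near-Pareto-Optimal Conventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Sandholm gave an algorithm by which two agents, each seeing only its own noisy payoffs, settle on a near-Pareto-optimal equilibrium of an unknown coordination game. We give a short, self-contained proof of its guarantee, in which one flow inequality replaces the theory of stochastic potentials. The printed theorem needs three qualifications, and we show that it is false without them. We also prove the printed bounds, unqualified, for a variant of the algorithm.

## 1 Introduction

Agents that learn in a game with several equilibria must discover those equilibria and then agree on one. Agreement is hardest when their preferences differ and their payoffs are private. *Why should such agents avoid an equilibrium that both would gladly give up for another?*

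Wang and Sandholm [7] answer with adaptive play perturbed by rare mistakes. Their main result, Theorem 2 of [7], is reached through Young's characterization of stochastically stable states by minimum-resistance trees [9], a separate proof that dominated conventions are not stable, and an error bound extracted from Young's proof.

We replace those three steps by a direct comparison. If both agents clearly prefer convention $b$ to convention $a$, then mistakes that lead into $a$ can be redirected into $b$, and $b$ is harder to leave than $a$. Since inflow equals outflow at stationarity, $a$ has small probability.

The theorem cannot be proved exactly as printed, because that statement is false. The accuracy is limited by the sample size $k$, the degree of the time bound grows with $k$, and the time depends on how strict the equilibria are. Section 3 proves the theorem for the original algorithm with these three dependencies made explicit. Section 4 shows that none can be dropped. Section 5 obtains the printed bounds by changing the algorithm.

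## 2 Definitions and background

### 2.1 Coordination games

Two agents repeatedly play an $N\times N$ game, $N\ge2$. Each observes the joint action and its own payoff only (*imperfect monitoring*). Payoffs are bounded, and we normalize them to lie in $(0,1]$. At each step they are drawn afresh from a distribution determined by the joint action $a$. Agent $i$'s mean payoff is $u_i(a)$.

**Definition 1 [Coordination game]** *The game is a coordination game if it has $N$ strict Nash equilibria, its* conventions. *Its* gap *$\Delta>0$ is the least loss caused by a unilateral deviation from a convention.*

Two strict equilibria cannot share a row or a column. In the analysis we therefore label the actions so that the conventions are $(c,c)$, $c=1,\dots,N$, and we abbreviate $(c,c)$ to $c$.

**Definition 2 [Near-Pareto-optimality]** *A joint action $a$ is $\epsilon$-PO if no convention $b$ has $u_i(b)>u_i(a)+\epsilon$ for both $i$.*

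### 2.2 Learning in game theory: Earlier work

In Young's *adaptive play* [9], an agent best-responds to a sample of $k$ of the last $m$ plays, but acts at random with a small probability $\eta$ (written $\varepsilon$ in [7]). The closest result besides [7] is also Young's [10]: for large samples, the stochastically stable conventions of a pure coordination game are efficient. The idea that a better convention is easier to enter and harder to leave comes from that tree-based analysis.

Our exit cost $R$ below is a version of Ellison's *radius* [2]. Levine and Modica [5] study relative stationary probabilities in general. What we add is a redirection argument which, combined with ordinary flow balance, avoids both computing resistances and optimizing over trees. The proofs for [7] were deferred to a manuscript [8] that was not available to us, so our comparison is with the argument outlined in [7].

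The stopping rule of the algorithm is due to Lovász and Winkler [6]. Lemma 6 is a special case of their result, and its first half is the standard proof of the Markov chain tree theorem [3]. We include a proof for completeness.

### 2.3 Reinforcement learning

Agent $i$ estimates $u_i(a)$ by the sample mean $Q^i(a)$. Beyond elementary facts about finite Markov chains, we use only Hoeffding's inequality [4]: the mean of $M$ independent variables in $[0,1]$ deviates from its expectation by more than $s$ with probability at most $2e^{-2Ms^2}$. Throughout, $\epsilon,\delta,\eta\in(0,1)$.

**The printed claim** ([7], Theorem 2): for $m\ge4k$ and some constant $C$, the algorithm below learns a $2\epsilon$-PO joint action with probability at least $1-2\delta-C\eta$, in time $\mathrm{poly}(N,\frac1\delta,\frac1\epsilon,\frac1\eta,m,k)$.

## 3 A short analysis for the imperfect monitoring setting

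The algorithm of [7] first locates the conventions. In round $w$ it asks for enough samples to estimate all payoffs within $\epsilon/w$. We take
$$M_w=\left\lceil 2w^2\epsilon^{-2}\ln(2^{w+2}N^2/\delta)\right\rceil,$$
which meets this requirement with a factor of two to spare.

**Learning the game structure**

1. Each agent plays its actions in order, which fixes a common numbering. Set $w=1$.
2. Both play uniformly at random until every joint action has been sampled at least $M_w$ times.
3. For each action of the other agent in turn, agent $i$ plays the reply whose $Q^i$-value exceeds all alternatives by more than $2\epsilon/w$. If some such reply is missing, it plays its first action throughout.
4. If the two lists describe the same $N$ equilibria, stop. Otherwise increase $w$ by one and return to Step 2.

Let $E$ be the event that in each round $w$ all estimates are within $\epsilon/(2w)$ of the truth.

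**Lemma 1** *$\Pr(E)\ge1-\delta$. On $E$, the procedure stops with the true conventions by round $W=\lfloor3\epsilon/\Delta\rfloor+1$. The expected time spent in the first $W$ rounds is $\mathrm{poly}(N,\frac1\delta,\frac1\epsilon,\frac1\Delta)$.*

*Proof.* Imagine that all rounds are run, regardless of Step 4. The sample counts are then independent of the payoffs. By Hoeffding's inequality, one of the $2N^2$ estimates of round $w$ is inaccurate with probability at most $\delta/2^w$. These bounds sum to $\delta$.

On $E$, a reply that passes the test in Step 3 is a true best response. Every true best response passes once $\Delta-\epsilon/w>2\epsilon/w$. Finally, waiting for the joint actions one at a time shows that round $w$ takes at most $N^4M_w+N$ expected steps. ∎

On $E$, agent $i$ next forms a *virtual game* with payoff $v_i(c)=Q^i(c,c)\in(0,1]$ at convention $c$ and zero elsewhere. We fix these values in Lemmas 2–6.

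If the other agent plays $c$ exactly $n(c)$ times in a sample, the *rank* of $c$ for agent $i$ is the pair $(n(c)v_i(c),\,v_i(c))$, ordered lexicographically. Actions of highest rank are *admissible*. These are the best responses under the tie-breaking rule of [7].

Play proceeds in *blocks* of $k$ steps, with a memory of the last $m\ge2k$ plays. A block is *coordinated on $c$* if all its plays are $(c,c)$. The memory is in *convention state $c$* if all its plays are $(c,c)$.

**Learning how to play: the dynamics**

At the start of each block, apply the first rule that fits.

1. In convention state $c$, both agents play $c$. At each step, each agent independently substitutes a uniformly random action with probability $\eta$.
2. If the last block was coordinated on $c$, both play $c$ throughout.
3. Otherwise each agent independently takes a sample. With probability $\frac12$ it is the last block, and with probability $\frac12$ it is a uniformly random set of $k$ of the older $m-k$ plays. The agent selects an admissible action uniformly and plays it throughout.

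This is the perturbed $k$-step adaptive play of [7]. Rule 2 is its freezing rule, which we read as applying until a convention state switches the noise back on.

An *excursion* runs from a convention state to the next block boundary at which the memory is a convention state. Noise acts only in its first block. Once a block is coordinated on $d$, the excursion must end at $d$.

**Learning how to play: the stopping rule**

For $T=1,2,4,\dots$, make $3N$ trials of the following kind.

1. Choose a convention $h$ uniformly.
2. Wait for a convention state $c\ne h$ not yet treated in this trial. Draw $y$ uniformly from $\{1,\dots,T\}$, and let $A(c)$ be the state after $y$ more excursions. Repeat until every $c\neq h$ is treated.
3. If iterating $A$ leads from every state to $h$, play $h$ forever.

As in [7], a shared ideal hash function gives both agents the same fresh random numbers for these draws, so they stop together.

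### 3.1 Dominated conventions are rare

**Lemma 2** *If one agent plays $b$ throughout a block, then with probability at least $1/(8m^k)$ this block or one of the next two in the excursion is coordinated on $b$.*

*Proof.* Say agent 1 plays $b$ in block $t$. If that block is not coordinated, then with probability $\frac12$ agent 2 samples it and plays $b$ in block $t+1$. If block $t+1$ is not coordinated either, then with probability at least $1/(4m^k)$ agent 1 samples block $t+1$ and agent 2 samples exactly block $t$. Both then play $b$. ∎

Applying Lemma 2 to successive triples of blocks shows that an excursion has expected length at most $k+24km^k+m=O(m^{k+1})$. The same bound holds for reaching the first convention state.

Let $P(c,d)$ be the probability that an excursion from $c$ ends at $d$. Its first block may already be coordinated on $d$, so
$$P(c,d)\ge p:=(\eta/N)^{2k}.\tag{1}$$
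In particular, $P$ has a unique stationary distribution $\pi$.

A *mistake* in an excursion from $c$ is an individual play other than $c$ in its first block. Let $r(c,d)$ be the fewest mistakes in a possible excursion from $c$ to $d$, and let $R(c)=\min_{d\ne c}r(c,d)$.

A given first block with $n$ mistakes has probability between $N^{-2k}\eta^n$ and $\eta^n$. The law of the rest of the excursion does not involve $\eta$. It depends on the payoffs only through the table of admissible actions for each sample, and there are finitely many such tables. Summing over first blocks, we obtain a constant $K=K(N,m,k)\ge1$ with
$$K^{-1}\eta^{r(c,d)}\le P(c,d)\le K\eta^{r(c,d)}.\tag{2}$$

In the next three lemmas, $a$ and $b$ are conventions satisfying
$$v_i(b)\ge v_i(a)+4/k\qquad\text{for } i=1,2.\tag{3}$$

**Lemma 3** *$r(c,b)\le r(c,a)$ for every $c\notin\{a,b\}$.*

*Proof.* Take an excursion from $c$ to $a$ with $r(c,a)$ mistakes, and change every $a$ in its first block to $b$. The number of mistakes is unchanged. If the new block is coordinated, it is coordinated on $b$ and we are done.

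Otherwise the old first block was not coordinated either. Let $t\ge2$ be the first later block of the old excursion in which someone plays $a$ or $b$. No block before $t$ is coordinated, since the excursion ends at $a$. So Rule 3 governs blocks $2,\dots,t$.

Replay these blocks after the new first block, using the same sample positions and the same selections, until $b$ is admissible for someone. In each sample, the new rank of $b$ is at least the old ranks of both $a$ and $b$, and no other rank has risen. Hence an old selection outside $\{a,b\}$ stays admissible unless $b$ is admissible, so the replay is possible. Also, wherever $a$ or $b$ was selected, $b$ is now admissible. Thus some agent can select $b$ by block $t$. By Lemma 2 the excursion can then end at $b$. ∎

**Lemma 4** *$R(a)\le R(b)-1$.*

*Proof.* Take an excursion from $b$ that ends elsewhere and has $R(b)$ mistakes. Consider the earliest block after the first in which some agent $i$ plays an action other than $b$. That action is admissible against some sample (under Rule 2, the last block). Suppose this sample shows $s$ plays other than $b$ by the other agent. All are mistakes, so $s\le R(b)$.

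Write $v=v_i$ and let $f$ maximize $v$. By (3), $v(f)>v(a)$. Admissibility gives $s\,v(f)\ge(k-s)v(b)$, that is, $s\ge k\,v(b)/(v(b)+v(f))$. Therefore
$$s-\frac{k\,v(a)}{v(a)+v(f)}\ \ge\ \frac{k\,v(f)\,(v(b)-v(a))}{(v(b)+v(f))(v(a)+v(f))}\ >\ \frac{k\,(v(b)-v(a))}{4v(f)}\ \ge\ 1.$$
Rearranging gives $(s-1)v(f)>(k-s+1)v(a)$.

Now start at $a$, and let the only mistakes be $s-1$ plays of $f$ by the other agent. If agent $i$ samples this block, it selects $f$. By Lemma 2 the excursion can end at $f\ne a$. So $R(a)\le s-1$. ∎

**Lemma 5** *$\pi(a)\le2NK^4\eta$.*

*Proof.* At stationarity, the flow out of a state $d$ equals the flow into it:
$$F(d):=\pi(d)\sum_{c\ne d}P(d,c)=\sum_{c\ne d}\pi(c)P(c,d).$$
By Lemma 3 and (2), $P(c,a)\le K^2P(c,b)$ for $c\notin\{a,b\}$. Hence
$$F(a)=\pi(b)P(b,a)+\sum_{c\notin\{a,b\}}\pi(c)P(c,a)\le F(b)+K^2F(b).$$
Applying (2) to the outflows gives
$$K^{-1}\pi(a)\,\eta^{R(a)}\le F(a)\le 2K^2F(b)\le2NK^3\eta^{R(b)}.$$
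Lemma 4 finishes the proof. ∎

### 3.2 Committing to a convention

**Lemma 6** *The stopping rule outputs a convention with law $\pi$, after $O(N^4/p^2)$ excursions in expectation.*

*Proof. The law.* Given the past, each $A(c)$ is drawn from row $c$ of $P_T=\frac1T\sum_{y=1}^TP^y$. Each is drawn once per trial, so these values are independent. For the analysis, draw $A(h)$ independently in the same way.

Let $L_h$ be the event that $A$ leads every state to $h$. It does not involve $A(h)$, and it says that $A$ has a single cycle, which contains $h$. Splitting by the predecessor of $h$ on that cycle writes $L_h$ as the disjoint union of the events $L_c\cap\{A(c)=h\}$. So
$$\Pr(L_h)=\sum_c\Pr(L_c)P_T(c,h).$$
The positive matrix $P_T$ has $\pi$ as its only stationary distribution, so $\Pr(L_h)$ is proportional to $\pi(h)$. Thus every trial, conditioned on success, outputs a sample from $\pi$.

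*The time.* If all the $A(c)$ were drawn from one distribution $\mu$, we would have $\Pr(L_h)=\mu(h)$. This is trivial for one state. For more, reveal $A(c)$ for some $c\ne h$. If $A(c)=c$, then $L_h$ fails. Otherwise merge $c$ into $A(c)$, adding their weights. By induction,
$$\Pr(L_h)=\mu(h)\big(\mu(h)+\mu(c)\big)+\big(1-\mu(h)-\mu(c)\big)\mu(h)=\mu(h).$$

By (1), two copies of the chain can be coupled to meet with probability at least $p$ at each step. So each row of $P_T$ is within $\frac1T\sum_{y\ge1}(1-p)^y\le\frac1{pT}$ of $\pi$ in total variation. It follows that $\Pr(L_h)\ge\pi(h)-\frac N{pT}$.

Once $T\ge2N^2/p$, a trial therefore succeeds with probability at least $\frac1{2N}$, and all $3N$ trials fail with probability at most $e^{-3/2}<\frac14$. By (1), a trial takes at most $N(1/p+T)\le2NT/p$ expected excursions. Let $T_0$ be the first power of two that is at least $2N^2/p$. The expected total is at most
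$$\frac{6N^2}{p}\Big(2T_0+\sum_{j\ge1}4^{-j}2^jT_0\Big)=O(N^4/p^2).\qquad∎$$

**Theorem 1** *Let $m\ge2k$. There is a constant $C=C(N,m,k)$ such that in every unknown $N\times N$ coordination game with imperfect monitoring, with probability at least $1-2\delta-C\eta$, the algorithm above commits to an $(\epsilon+4/k)$-PO convention within*
$$\mathrm{poly}\left(N,\tfrac1\delta,\tfrac1\epsilon,\tfrac1\Delta\right)+O\left(\delta^{-1}N^4m^{k+1}(N/\eta)^{4k}\right)$$
*steps. In particular, the convention is $2\epsilon$-PO when $k\ge4/\epsilon$, and the time bound is polynomial for each fixed $k$.*

*Proof.* On $E$, all estimates are within $\epsilon/2$ of the truth. So every convention $a$ that is not $(\epsilon+4/k)$-PO satisfies (3) for some $b$. By Lemmas 5 and 6, such a convention is chosen with probability at most $C\eta$, where $C=2N^2K^4$.

Lemmas 1 and 6, together with the expected excursion length, bound the expectation of the running time multiplied by the indicator of $E$. By Markov's inequality, this quantity exceeds $1/\delta$ times that bound with probability at most $\delta$. Finally, $E$ fails with probability at most $\delta$. ∎

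## 4 Limits of the original algorithm

One family of games shows that each qualification in Theorem 1 is needed. Let $k$ be odd, $\frac k{k+1}\le x\le1$ and $0<\Delta<\frac12$. Both agents receive the following noiseless payoffs.

| | 1 | 2 |
|---|---|---|
| **1** | $1$ | $x-\Delta$ |
| **2** | $x-\Delta$ | $x$ |

Since $\frac{k+1}2x>\frac{k-1}2$, the only admissible action is always the majority action of the sample.

*The accuracy depends on $k$.* The dynamics are symmetric in the two actions. So convention 2 is output with probability $\frac12$, whatever $\eta$ is. If $x=\frac k{k+1}$ and $2\epsilon<\frac1{k+1}$, it is not $2\epsilon$-PO. For $\delta<\frac14$ and small $\eta$, this contradicts the printed claim for any $C$ independent of $\eta$. It also shows that the order $1/k$ in Theorem 1 cannot be improved.

*The degree depends on $k$.* Take $x=1$. Commitment requires an excursion from one convention to the other, and hence a block with at least $\frac{k+1}2$ mistakes. The agents thus commit within $t$ steps with probability at most $t\,4^k\eta^{(k+1)/2}$. No polynomial in $1/\eta$ of degree independent of $k$ bounds the time.

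*The time depends on $\Delta$.* The first phase cannot stop until $2\epsilon/w<\Delta$, so it lasts more than $2\epsilon/\Delta$ rounds.

## 5 An efficient algorithm with scheduled mistakes

The printed bounds become attainable if the agents tolerate near-ties and make their mistakes on a common schedule. Brafman and Tennenholtz [1] use agreed orderings in a similar spirit for common-interest games.

**Learning with scheduled mistakes**

1. Fix a common numbering as before, and play every joint action $M_1$ times.
2. For each joint action $a$ in order, agent $i$ plays its first action if $Q^i(a)\ge Q^i(a_i',a_{-i})-\epsilon$ for all $a_i'$, and its second action otherwise. Call $a$ a *candidate* if it passes both agents' tests.
3. Let the *incumbent* $c$ be the first candidate (the first joint action if there is none).
4. Go once through the candidates $d$, skipping any that shares a row or column with the current $c$. Play $c$ and then $d$. Next, agent $i$ plays $d_i$ if $Q^i(d)>Q^i(c)$, and $c_i$ otherwise. If the result is $d$, make $d$ the incumbent.
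5. Play the incumbent forever.

The reply in Step 4 is a virtual-game best response to the two-play sample $(c,d)$, and it reveals one comparison of payoffs. Best responses reveal such comparisons in the original algorithm too, but here they are elicited systematically. A strict reading of the informal ban on signalling preferences in [7] would therefore exclude this variant. Theorem 1 is not affected by this issue.

**Theorem 2** *In every unknown coordination game with imperfect monitoring, this algorithm commits after $O(N^2\epsilon^{-2}\log(N/\delta))$ steps. With probability at least $1-\delta$, the resulting joint action is $2\epsilon$-PO and no unilateral deviation from it gains more than $2\epsilon$. In that case it is a convention whenever $\Delta>2\epsilon$.*

*Proof.* There are at most $N+N^2(M_1+4)$ steps. With probability at least $1-\delta$, all estimates are within $\epsilon/2$. Then every convention is a candidate, and no deviation from a candidate gains more than $2\epsilon$. At a non-convention some deviation gains at least $\Delta$, which gives the last assertion.

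Suppose a convention $b$ beats the final incumbent by more than $2\epsilon$ for both agents. The incumbent's $Q$-values only increase, so $Q^i(b)>Q^i(c)+\epsilon$ for both $i$ and every incumbent $c$. No incumbent shares a row or column with $b$, since it would then have failed Step 2. Hence $b$ is tried and becomes an incumbent, a contradiction. ∎

## 6 Conclusions and future research

The algorithm of Wang and Sandholm avoids a clearly dominated convention because its inflow is at most a constant times that of a better convention, while its exit rate is larger by a factor of order at least $1/\eta$. This proves their guarantee, with the three necessary qualifications, without stochastic potentials. Their printed bounds fail for that algorithm but hold with scheduled mistakes. A natural next step is to formalize the ban on signalling and to determine how little the agents must reveal in order to finish in polynomial time.
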